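# Sharp Model-Free Bounds on Wrong-Way Risk for Convex Exposures to a Single Asset

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the largest credit valuation adjustment (CVA) that a martingale model can produce, given the counterparty's default curve and the prices of European options of all strikes and maturities on one underlying asset. The exposure is a given convex function of the asset price with linear growth, and prices may jump. The main result characterizes, up to convex order, the possible joint laws of the default time and the price at default. It holds on finitely many dates and in continuous time. It implies that the worst-case CVA is attained and equals the infimum of the costs of superhedges that hold options and credit protection and trade the asset only after default. For forwards and swaps with nonincreasing remaining notional, on finitely many dates, we reduce the bound to a concave maximization with one variable per date. For forwards we obtain a closed formula under shape conditions, which we verify for normal and lognormal surfaces in stated parameter ranges. The bounds can be tempered by capping the conditional default probability. We also characterize the quanto credit curves consistent with the data.

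**Keywords:** credit valuation adjustment, wrong-way risk, martingale transport, shadow measure, superhedging, quanto CDS.

## 1 Introduction

A bank that has bought a currency forward suffers a credit loss if the seller fails while the currency is expensive. The credit valuation adjustment (CVA) is the price of this loss. Credit default swaps (CDS) reveal the risk-neutral law of the failure time, and options reveal the law of the exchange rate at each fixed date. Neither reveals the law of the exchange rate at the moment of failure. Wrong-way risk is the danger that this last law is unfavorable.

Glasserman and Yang [8] bound this risk by fixing a market model and a default distribution and maximizing CVA over all couplings of the two. Their method applies to arbitrary portfolios, but it leaves two issues open.

The first is that the bound depends on the market model, of which option prices determine only the one-date marginals. The second is that the maximizing default time may anticipate the market, so the bound need not be an arbitrage-free price. Take a two-step simple random walk $S$, the exposure $S^+$, and default probability $1/4$ at each step. The worst coupling puts default at step 2 on the path $(1,2)$ and at step 1 on the path $(1,0)$, for a CVA of $3/4$. Yet a call on $S_2$ covers the loss and costs $1/2$. Section 6 of [8] begins to address this by adding an expectation constraint for a stopped martingale.

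In this paper we impose the full martingale property and drop the market model. The inputs are the option surface of one asset and the default curve. We consider exposures that are given convex functions of the asset price, with linear growth, and we allow any filtration and any jumps.

Our main result, Theorem 3.1, identifies up to convex order the laws that the default time and the price at default can have. The only obstruction is that paths which have already defaulted must continue as martingales, and must fit inside the later marginals as they do so. The martingale condition before default imposes nothing further. Theorem 3.2 deduces that the worst-case CVA is attained and that a simple class of hedges enforces it.

For linear contracts with nonincreasing remaining notional, on finitely many dates, Theorem 4.1 gives a worst-case model in which default occurs when the price leaves a corridor. Under shape conditions on the data, Theorem 4.2 shows that the sharp bound in continuous time for a forward struck at $K\ge S_0$ is

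$$\int_K^\infty \min_{0\le t\le T}\big\{\mathbb P(S_t>x)+\mathbb P(t<\tau\le T)\big\}\,dx. \tag{1.1}$$

The first term in braces is the price of a digital option, and the second is the price of forward-starting default protection.

A worst case can be too extreme for practical use, a concern that [8] meets with an entropy penalty. We instead allow a cap on the probability of default given the asset price. Our theorems remain sharp under the cap.

Several lines of earlier work are related. Memartoluie, Saunders, and Wirjanto [14] bound tail measures of counterparty losses over couplings. Kenyon and Green [13] use option prices to bound CVA date by date through expected shortfalls. Their bound does not link the dates, and in the example of Section 5.1 it diverges as the dates are refined. Stopping with a prescribed law in a fixed model is studied by Bayraktar and Miller [2] and Beiglböck, Eder, Elgert, and Schmock [3].

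The closest work concerns model-free upper bounds for American options. Hobson and Neuberger [9] and Aksamit, Deng, Obłój, and Tan [1] prove duality results in discrete time. Hobson and Norgilas solve the two-date problem for puts [10] and, under a dispersion assumption, for convex payoffs [11]. The idea of generating a superhedge from a convex function is theirs, and Theorem 2.6 of [11] shows that such hedges suffice for two dates. The recent preprint [17] obtains sharp bounds for puts with finitely many exercise dates. It uses the shadow measures of Beiglböck and Juillet [5] and an extremal model with two populations of paths. We use the same tools, and Theorem 4.1 can be read as a counterpart of that result with a prescribed stopping law. Iterated shadows also appear in Nutz, Stebegg, and Tan [16], in Brückerhoff, Huesmann, and Juillet [7], and in Misirpashayev's lower bound for Bermudan options [15].

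We go beyond these papers by prescribing the law of the stopping time and describing the feasible set itself, in continuous as well as discrete time. This is what lets one theorem cover convex exposures in general, the cap, and quanto constraints. To our knowledge, the characterization and formula (1.1) are new.

Section 2 sets up the problem, and Section 3 gives the characterization and the duality. Section 4 treats forwards and swaps, Section 5 gives examples, and Section 6 adds quanto CDS prices. The longer proofs are in the appendices.

## 2 Problem Formulation

Measures on $\mathbb R$ are finite and have a finite first moment. We write $C_\eta(k)=\int(x-k)^+d\eta(x)$ and use three orders:

- $\eta\le\chi$ means $\eta(A)\le\chi(A)$ for all Borel sets $A$.
- $\eta\preceq\chi$ is the convex order: the masses and first moments agree, and $C_\eta\le C_\chi$.
- $\eta\preceq_+\chi$ means $\int\psi\,d\eta\le\int\psi\,d\chi$ for all nonnegative convex $\psi$.

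By Strassen's theorem [18], $\eta\preceq\chi$ exactly when a martingale kernel carries $\eta$ to $\chi$.

Interest rates are deterministic, and $S$ is the forward price of the asset. The data are as follows.

1. *The option surface* gives probability measures $(\mu_t)_{0\le t\le T}$ with mean $s_0$. They are nondecreasing in convex order and weakly right-continuous.
2. *The default curve* is a measure $Q$ on $(0,T]$ of mass at most one. We write $Q(t)=Q((0,t])$.
3. *The cap* is a nondecreasing right-continuous function with $Q(t)\le c(t)\le1$. We write $\bar\mu_t=c(t)\mu_t$.

A *model* consists of a filtered probability space, a càdlàg martingale $S$, and a stopping time $\tau\in(0,T]\cup\{\infty\}$ such that

$$S_t\sim\mu_t,\qquad \mathbb P(\tau\le t)=Q(t),\qquad \mathbb P(\tau\le t\mid S_t)\le c(t),\qquad 0\le t\le T. \tag{2.1}$$

The basic case is $c\equiv1$, where the last condition is vacuous. The choice $c(t)=\min\{1,\Gamma Q(t)\}$ says that no price level raises the default probability by more than a factor $\Gamma$. At $\Gamma=1$, the event $\{\tau\le t\}$ is independent of $S_t$.

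An *exposure* is a Borel function $\varphi(t,x)$, convex in $x$, with $|\varphi(t,x)|\le L(1+|x|)$ for some $L$. It is the discounted loss if default occurs at time $t$ with $S_t=x$. The worst-case CVA is

$$\mathrm{CVA}^*(\varphi)=\sup\ \mathbb E[\varphi(\tau,S_\tau);\tau\le T], \tag{2.2}$$

with the supremum taken over all models.

For a grid $0=t_0<\dots<t_d=T$, a subscript $j$ denotes evaluation at $t_j$, and $q_j=Q_j-Q_{j-1}$. The *grid problem* is (2.2) for martingales indexed by the grid, with default possible only at grid dates. It is the special case in which the data are constant on each interval $[t_j,t_{j+1})$.

## 3 Worst-Case CVA

### 3.1 Admissible Laws at Default

We use three known facts. The first two are from Section 4 of Beiglböck and Juillet [5]. The third is due to Beiglböck, Hobson, and Norgilas [4], restated for calls through put-call parity.

**(S1)** If $\eta\preceq_+\chi$, the set $\{\theta:\eta\preceq\theta\le\chi\}$ has a least element in convex order. It is called the *shadow* $\mathrm{Sh}(\eta,\chi)$.

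**(S2)** If $\eta+\eta'\preceq_+\chi$ and $\theta=\mathrm{Sh}(\eta,\chi)$, then $\eta'\preceq_+\chi-\theta$ and $\mathrm{Sh}(\eta+\eta',\chi)=\theta+\mathrm{Sh}(\eta',\chi-\theta)$.

**(S3)** If $\eta\preceq_+\chi$, then $C_{\mathrm{Sh}(\eta,\chi)}=C_\chi-\mathrm{co}(C_\chi-C_\eta)$, where $\mathrm{co}$ denotes the largest convex minorant.

A *ladder* $\psi$ consists of a grid and convex piecewise linear functions, each with finitely many kinks, such that

$$\psi_1\ge\psi_2\ge\dots\ge\psi_d\ge\psi_{d+1}=0.$$

We set $\psi(t,x)=\psi_j(x)$ for $t\in(t_{j-1},t_j]$, and

$$\mathrm{Cost}(\psi)=\sum_{j=1}^d\int(\psi_j-\psi_{j+1})\,d\bar\mu_j .$$

For a measure $\kappa$ on $(0,T]\times\mathbb R$ and a grid, write $\kappa_j=\kappa((t_{j-1},t_j]\times\cdot)$.

**Theorem 3.1.** *Let $\kappa$ have time marginal $Q$ and $\int|x|\,d\kappa<\infty$. The following are equivalent.*

*(i) There are a model and an $\mathcal F_\tau$-measurable $Z$ such that, on $\{\tau\le T\}$, the pair $(\tau,Z)$ has law $\kappa$ and $\mathbb E[S_\tau\mid\tau,Z]=Z$.*

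*(ii) For every grid there are measures $\nu_0=0,\nu_1,\dots,\nu_d$ with $\nu_{j-1}+\kappa_j\preceq\nu_j\le\bar\mu_j$.*

*(iii) Every ladder satisfies $\int\psi\,d\kappa\le\mathrm{Cost}(\psi)$.*

*(iv) For every grid, the recursion*

$$\nu_0=0,\qquad \nu_j=\mathrm{Sh}(\nu_{j-1}+\kappa_j,\bar\mu_j) \tag{3.1}$$

*is well defined; that is, $\nu_{j-1}+\kappa_j\preceq_+\bar\mu_j$ at every step.*

The proof is in Appendix A. We call such a $\kappa$ *admissible*. An example is $\kappa^0=Q\otimes\delta_{s_0}$, which satisfies (ii) with $\nu_j=Q_j\mu_j$. In particular, models exist. With $Q=0$, this is the existence part of Kellerer's theorem [12].

Condition (i) says that the price at default is a mean-preserving spread of the one proposed by $\kappa$. Condition (ii) is linear in the unknown measures, and it makes no reference to the surviving paths. By (S3), condition (iv) can be run with one convex hull per date.

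### 3.2 Hedges and Duality

A *hedge* of $\varphi$ is a ladder $\psi$ together with a bounded Borel function $\beta$ such that $\varphi(t,x)\le\psi(t,x)+\beta(t)$ everywhere.

When $c\equiv1$, this is a superhedge on every path. Buy credit protection paying $\beta(\tau)$, and buy the nonnegative European payoffs $(\psi_i-\psi_{i+1})(S_{t_i})$. Suppose $\tau\in(t_{j-1},t_j]$, and put $r_i=\tau\vee t_{i-1}$. Telescoping and convexity give

$$\psi_j(S_\tau)\le\sum_{i=j}^d(\psi_i-\psi_{i+1})(S_{t_i})-\sum_{i=j}^d\psi_i'(S_{r_i})(S_{t_i}-S_{r_i}), \tag{3.2}$$

where $\psi_i'$ is the right derivative. The last sum comes from finitely many trades in the asset, none of them before default. Under a cap, the options in (3.2) are needed only on $\{\tau\le t_i\}$, which explains the factor $c_i$ in the cost.

**Theorem 3.2.** *For every exposure $\varphi$, the supremum in (2.2) is attained, and*

$$\mathrm{CVA}^*(\varphi)=\max_{\kappa\ \mathrm{admissible}}\int\varphi\,d\kappa=\inf_{\mathrm{hedges}\ (\psi,\beta)}\Big\{\mathrm{Cost}(\psi)+\int\beta\,dQ\Big\}. \tag{3.3}$$

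The proof is in Appendix B. Because the hedge does not trade before default, the bound would be unchanged if $S$ were required to be a martingale only from time $\tau$ onward. The random walk coupling in Section 1 exceeds the bound because its price is certain to fall after a default at step 1.

Convexity cannot be dropped. With one date, $c\equiv1$ and $\mu_1=(\delta_{-1}+\delta_1)/2$, the measure $q_1\delta_0$ is admissible although $S_1$ never equals zero.

### 3.3 Convergence as the Grid Is Refined

**Proposition 3.3.** *Take grids with mesh tending to zero. Suppose that on the $n$th grid*

$$|\varphi(t,x)-\varphi(t_j,x)|\le\varepsilon_n(1+|x|),\qquad t\in(t_{j-1},t_j],$$

*where $\varepsilon_n\to0$. Then the values of the grid problems converge to $\mathrm{CVA}^*(\varphi)$.*

*Proof.* Put $A=1+\int|x|\,d\mu_T$. Sample an optimal model on the grid and round $\tau$ up. By optional sampling and Jensen's inequality, the grid value is at least $\mathrm{CVA}^*(\varphi)-A\varepsilon_n$.

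Conversely, take a hedge $(\psi,\beta)$ and round each of its dates up to the $n$th grid. This gives a ladder $\psi^n\ge\psi$, and $\mathrm{Cost}(\psi^n)\to\mathrm{Cost}(\psi)$ by right-continuity. For $t$ in the $j$th cell,

$$\varphi(t_j,x)\le\psi^n(t_j,x)+\beta(t)+\varepsilon_n(1+|x|).$$

Averaging over each cell with respect to $Q$ gives a hedge for the grid problem. The grid value is therefore at most $\mathrm{Cost}(\psi^n)+\int\beta\,dQ+A\varepsilon_n$. Now apply (3.3). □

## 4 Forwards and Swaps

### 4.1 A Convex Hull Recursion

Consider the grid problem with

$$\varphi(t_j,x)=(a_jx-b_j)^+,\qquad a_1\ge\dots\ge a_d\ge a_{d+1}=0, \tag{4.1}$$

and arbitrary $b_j$. This covers forwards, commodity swaps and fixed-for-fixed currency swaps in which the bank receives the asset. The opposite side follows on replacing $S$ by $-S$.

Split each default probability as $q_j=h_j+(q_j-h_j)$, where $h_j$ is to be spent at high prices and the rest at low prices. Put $H_j=h_1+\dots+h_j$ and $\bar C_j=C_{\bar\mu_j}$ for $j\ge1$, and put $\bar C_0=u_0=0$. Define recursively

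$$u_j=\text{the largest convex minorant of }u_{j-1}+\bar C_j-\bar C_{j-1}\text{ with slopes in }[Q_j-c_j-H_j,\,-H_j], \tag{4.2}$$

and let $M_j(h)=\inf_k\{u_j(k)+kH_j\}$.

**Theorem 4.1.** *The functions $M_j$ are finite and concave. For the grid problem with exposure (4.1),*

$$\mathrm{CVA}^*=\max_{0\le h_j\le q_j}\ \sum_{j=1}^d\big[(a_j-a_{j+1})M_j(h)-b_jh_j\big]. \tag{4.3}$$

*A maximizer $h$ yields a worst-case model as follows. At date $t_j$, the paths that have already defaulted move to their shadow $\theta_j$ in $\bar\mu_j$. New defaults take the top $h_j$ and the bottom $q_j-h_j$ of the mass of $\bar\mu_j-\theta_j$.*

The proof is in Appendix C. When $c\equiv1$, the measure $\mu_j-\theta_j$ is the price distribution of the paths still alive. The counterparty then defaults the first time the price leaves a deterministic corridor, with randomization at its edges.

### 4.2 A Closed Formula

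Return to continuous time, and define

$$J(t,x)=\bar\mu_t((x,\infty))+Q(T)-Q(t),\qquad G(x)=\min_{0\le t\le T}J(t,x),\qquad x>s_0.$$

Put $G(x)=Q(T)$ for $x\le s_0$.

**Theorem 4.2.** *Suppose the following conditions hold.*

*(a) $\mu_0=\delta_{s_0}$. The functions $Q$, $c$ and $t\mapsto\mu_t$ are continuous, and $Q(t)\le\bar\mu_t((s_0,\infty))$ for all $t$.*

*(b) For $t>0$, the measure $\bar\mu_t$ has a positive, jointly continuous density $f(t,x)$ on $x>s_0$. This density is strictly quasi-concave in $t$, and $f(t,x)/f(s,x)$ is nondecreasing in $x$ for $s<t$.*

*(c) For $x>s_0$, every minimizer $t<T$ of $J(\cdot,x)$ satisfies $t>0$ and $f(t,x)<f(T,x)$.*

*Then $G(x)=\gamma((x,\infty))$ for a measure $\gamma$, and $\mathrm{CVA}^*(\varphi)=\int\varphi\,d\gamma$ for every exposure that is nondecreasing in $x$ and independent of $t$. A single model attains all of these bounds. In particular,*

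$$\mathrm{CVA}^*\big((x-K)^+\big)=\int_K^\infty G(x)\,dx,\qquad K\in\mathbb R. \tag{4.4}$$

The proof is in Appendix D. The hedge behind (4.4) divides the loss into layers. For the layer at level $x$, it holds a digital option maturing at the minimizing date and default protection from that date on. Condition (c) ensures that the later marginals have room for defaulted paths to stay where they are.

## 5 Examples

In this section $c\equiv1$ and $Q(t)=1-e^{-\lambda t}$ with $\lambda>0$. Write $n$ and $\bar N$ for the standard normal density and tail. The following result is proved in Appendix E.

**Proposition 5.1.** *Conditions (a)–(c) hold in both of these cases:*

*(i) $\mu_t$ is normal with variance $\sigma^2t$, and $\lambda T\le0.45$.*

*(ii) $\mu_t$ is lognormal with volatility $\sigma$, where $\sigma\sqrt T\le0.5$ and $\lambda T\le0.25$.*

### 5.1 A Normal Surface

Take case (i) with $s_0=K=0$, and put $\Lambda=\lambda T$. Then

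$$\mathrm{CVA}^*=\sigma\sqrt T\int_0^\infty\min_{0<r\le1}\big\{\bar N(x/\sqrt r)+e^{-\Lambda r}-e^{-\Lambda}\big\}\,dx.$$

Under independence, the CVA is $\mathrm{CVA}_0=\sigma\int_0^T\sqrt{t/2\pi}\,dQ(t)$. The ratio of the two depends only on $\Lambda$. It is about 4.3 at $\Lambda=0.4$ and about 7.1 at $\Lambda=0.05$.

For small $\Lambda$, put $\ell=\ln(1/\Lambda)$ and $x=v\sqrt{2\ell}$. The quantity $\bar N(x/\sqrt r)/\Lambda$ tends to zero for $r<v^2$ and to infinity for $r>v^2$. Hence the integrand divided by $\Lambda$ tends to $(1-v^2)^+$, and it is dominated by $\min\{1,e^{-\ell(v^2-1)}\}$. It follows that

$$\mathrm{CVA}^*/\mathrm{CVA}_0\sim\sqrt{4\pi\ln(1/\Lambda)},\qquad\Lambda\to0.$$

Thus no fixed multiplier, such as the regulatory factor 1.4 discussed in [8], covers all martingale models with these option prices. The multiplier required grows without bound as the default probability tends to zero.

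### 5.2 A Currency Forward

Let $S$ be a forward exchange rate with a flat implied volatility $\sigma$, and let the bank buy the foreign currency at rate $K\ge s_0$. In the range of case (ii), the sharp bound per unit of discounted notional, with zero recovery, is

$$\int_K^\infty\min_{0<t\le T}\Big\{\bar N\Big(\frac{\ln(x/s_0)+\sigma^2t/2}{\sigma\sqrt t}\Big)+e^{-\lambda t}-e^{-\lambda T}\Big\}\,dx.$$

Only the option prices are assumed to be those of the Black–Scholes model. The dynamics are unrestricted. For other parameters, or with a smile, the bound is the limit of (4.3), by Proposition 3.3.

## 6 Adding Quanto Constraints

For some counterparties, protection is also quoted in the foreign currency; see Brigo, Pede, and Petrelli [6]. Such protection pays a deterministic multiple of $S_\tau$. The two credit curves together therefore reveal

$$y(t)=\mathbb E[S_\tau\mid\tau=t]. \tag{6.1}$$

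Theorem 3.1 determines exactly which functions $y$ can occur, because a mean-preserving spread does not change (6.1).

**Theorem 6.1.** *Let $y\in L^1(Q)$.*

*(i) A model satisfying (6.1) exists if and only if $\int\psi(t,y(t))\,dQ(t)\le\mathrm{Cost}(\psi)$ for every ladder. Equivalently, (3.1) is well defined on every grid for $\kappa=Q(dt)\delta_{y(t)}(dx)$.*

*(ii) In that case, for every exposure $\varphi$, the largest CVA among such models is attained. It equals the infimum of $\mathrm{Cost}(\psi)+\int(\beta+\xi y)\,dQ$ over ladders $\psi$ and bounded Borel functions $\beta,\xi$ with $\varphi(t,x)\le\psi(t,x)+\beta(t)+\xi(t)x$.*

Part (i) is Theorem 3.1 with $Z=y(\tau)$. Part (ii) is proved in Appendix B.

When $c\equiv1$, a ladder that violates (i) gives an arbitrage. Buy the ladder, and sell domestic and foreign protection that together pay the tangent to $\psi(t,\cdot)$ at $y(t)$. The sale raises $\int\psi(t,y(t))\,dQ(t)$, and (3.2) covers the liability.

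## 7 Concluding Remarks

For convex exposures to one asset, option prices and the default curve limit wrong-way risk through a single mechanism. A price that is high at default has the same high expected value afterward, so it uses up part of the tails that later options price. We have shown that this mechanism gives the exact bound, and we have solved the resulting problem for the linear contracts of Section 4.

Our setting is narrower than that of [8] in the portfolios it allows. Shadows are one-dimensional objects, so netting sets driven by several assets need other methods. We also take the exposure to be a given function of the current price. This includes long options closed out by an agreed convex formula, but not options revalued at whatever implied volatility prevails at default. Both extensions remain open here.

## A Proof of Theorem 3.1

### A.1 From Models to the Recursion

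**(i) implies (ii).** Let $\nu_j$ be the law of $S_{t_j}$ on $\{\tau\le t_j\}$. The cap gives $\nu_j\le\bar\mu_j$. On $\{\tau\le t_{j-1}\}$, the conditional mean of $S_{t_j}$ given $\mathcal F_{t_{j-1}}$ is $S_{t_{j-1}}$. On $\{t_{j-1}<\tau\le t_j\}$, its conditional mean given $(\tau,Z)$ is $Z$, by optional sampling. Jensen's inequality gives $\nu_{j-1}+\kappa_j\preceq\nu_j$.

**(ii) implies (iii).** Summing by parts,

$$\sum_j\int\psi_j\,d\kappa_j\le\sum_j\int\psi_j\,d(\nu_j-\nu_{j-1})=\sum_j\int(\psi_j-\psi_{j+1})\,d\nu_j\le\mathrm{Cost}(\psi).$$

For the next step, let $\mathcal C$ be the set of nonnegative convex piecewise linear functions with finitely many kinks.

**Lemma A.1.** *Let $\theta=\mathrm{Sh}(\eta,\chi)$, $g\in\mathcal C$ and $\varepsilon>0$. There is $\tilde g\in\mathcal C$ with $\tilde g\ge g$ and*

$$\int g\,d\theta\le\int\tilde g\,d\eta-\int(\tilde g-g)\,d\chi+\varepsilon.$$

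*Proof.* Write $g$ as an affine function plus a positive combination of calls $(x-k)^+$. By (S3), $C_\chi(k)-C_\theta(k)$ is the infimum of the averages of $C_\chi-C_\eta$ over finitely supported laws with mean $k$. Replace each call in $g$ by the mixture of calls given by a nearly minimizing law, and call the result $\tilde g$. Jensen's inequality gives $\tilde g\ge g$. Since $\eta$ and $\theta$ integrate affine functions equally,

$$\int\tilde g\,d(\chi-\eta)\le\int g\,d(\chi-\theta)+\varepsilon.$$

Rearranging gives the claim. □

**(iii) implies (iv).** Fix a grid. We show by induction on $j$ that $\nu_j$ is defined and has the following property. For every $\psi_{j+1}\in\mathcal C$ and $\varepsilon>0$, there are $\psi_1\ge\dots\ge\psi_j\ge\psi_{j+1}$ in $\mathcal C$ with

$$\int\psi_{j+1}\,d\nu_j\le\sum_{i=1}^j\Big[\int\psi_i\,d\kappa_i-\int(\psi_i-\psi_{i+1})\,d\bar\mu_i\Big]+\varepsilon. \tag{A.1}$$

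This is trivial for $j=0$. Suppose it holds for $j-1$. Given $\psi_j\in\mathcal C$, choose $\psi_1,\dots,\psi_{j-1}$ accordingly and complete the ladder with zeros. Condition (iii) then gives

$$\int\psi_j\,d(\nu_{j-1}+\kappa_j)\le\int\psi_j\,d\bar\mu_j+\varepsilon.$$

Every nonnegative convex function is an increasing limit of members of $\mathcal C$. Hence $\nu_{j-1}+\kappa_j\preceq_+\bar\mu_j$, and $\nu_j$ is defined. To obtain (A.1), apply Lemma A.1 with $g=\psi_{j+1}$, put $\psi_j=\tilde g$, and use the induction hypothesis for $\psi_j$.

### A.2 Construction on a Grid

**Lemma A.2.** *Suppose a martingale with marginals $\mu_0,\dots,\mu_{j-1}$ and a default indicator have been constructed up to $t_{j-1}$. Suppose the defaulted paths have price distribution $\nu\le\bar\mu_{j-1}$ at that date. Then $\theta=\mathrm{Sh}(\nu,\bar\mu_j)$ exists. For any $\zeta\le\bar\mu_j-\theta$, the construction extends to $t_j$ with marginal $\mu_j$, so that earlier defaults have price distribution $\theta$ and new defaults have price distribution $\zeta$.*

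*Proof.* Let $P$ be a martingale kernel carrying $\mu_{j-1}$ to $\mu_j$. Then $\nu\preceq\nu P\le c_{j-1}\mu_j\le\bar\mu_j$. So $\theta$ exists, and $\theta\preceq\nu P$ by (S1). Comparing call functions gives

$$\mu_{j-1}-\nu\preceq\mu_j-\nu P\preceq\mu_j-\theta.$$

Move the defaulted paths by a martingale kernel from $\nu$ to $\theta$. Move the surviving paths by a martingale kernel from $\mu_{j-1}-\nu$ to $\mu_j-\theta$. A survivor arriving at $x$ defaults with probability $\frac{d\zeta}{d(\mu_j-\theta)}(x)$. □

These transitions depend only on the current price and default indicator. We may therefore attach a random mark to each default without affecting the martingale property.

Now assume (iv) and fix a grid. Put $\theta_j=\mathrm{Sh}(\nu_{j-1},\bar\mu_j)$ and $\zeta_j=\nu_j-\theta_j$. By (S2), $\kappa_j\preceq\zeta_j\le\bar\mu_j-\theta_j$, so Lemma A.2 applies at every date.

Let $R_j$ be a martingale kernel from $\kappa_j$ to $\zeta_j$. When default occurs at step $j$ and price $x$, draw the mark $Y=(\tau,Z)$ from the conditional law, given $x$, of the measure

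$$\mathbf 1_{(t_{j-1},t_j]}(t)\,\kappa(dt,dz)\,R_j(z,dx).$$

If there is no default, set $\tau=\infty$ and $Y=\partial$, an isolated point.

The mark has law $\kappa$ on $\{\tau\le T\}$, whatever the grid. Let $Y^s$ equal $Y$ if $\tau\le s$, and $\partial$ otherwise. On the grid, $S$ satisfies (2.1) and is a martingale for $\mathcal G_s=\sigma(S_r,\ r\le s;\ Y^s)$. Because $R_j$ is a martingale kernel,

$$\mathbb E[(S_T-Z)\,g(Y);\tau\le T]=0\quad\text{for all bounded Borel }g. \tag{A.2}$$

### A.3 Passage to Continuous Time

Apply this construction to the dyadic grids $D_m$ of $[0,T]$, and let $D=\bigcup_mD_m$. Set the coordinates in $D\setminus D_m$ equal to $s_0$. Each coordinate of $((S_t)_{t\in D},Y)$ has a law that is eventually constant in $m$. The joint laws are therefore tight, and a subsequence converges weakly.

Along this subsequence, $\mathbb E[F(S)g(Y)]$ converges whenever $g$ is bounded Borel and $F$ is a continuous function of finitely many coordinates with linear growth. Indeed, the fixed marginals let us truncate $F$ uniformly in $m$. The fixed law of $Y$ then lets us approximate $g$ in $L^1$ by bounded continuous functions. Consequently the limit is a $\mathcal G$-martingale on $D$, satisfies (2.1) on $D$, and satisfies (A.2).

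Let $\mathcal F_t=\bigcap_{s\in D,\,s>t}\mathcal G_s$ for $t<T$ and $\mathcal F_T=\mathcal G_T$, both completed. By martingale regularization, the right limits of $S$, together with $S_T$, form a càdlàg $\mathcal F$-martingale. Since $\mu$, $Q$ and $c$ are right-continuous, (2.1) holds at every $t$.

The time $\tau$ is a stopping time and $Y$ is $\mathcal F_\tau$-measurable. Optional sampling therefore lets us replace $S_T$ by $S_\tau$ in (A.2). This proves (i). □

## B Proofs of Theorems 3.2 and 6.1(ii)

In any model, the law of $(\tau,S_\tau)$ on $\{\tau\le T\}$ is admissible, with $Z=S_\tau$. Conversely, by Jensen's inequality, the model attached to an admissible $\kappa$ has CVA at least $\int\varphi\,d\kappa$. By (iii), $\int\varphi\,d\kappa$ is at most the cost of any hedge. It remains to find an admissible $\kappa$ whose value equals the infimum in (3.3).

Let $\mathcal E$ be the space of Borel functions $g$ on $(0,T]\times\mathbb R$ that are continuous in $x$ and bounded in absolute value by a multiple of $1+|x|$. Define

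$$p(g)=\inf\Big\{\mathrm{Cost}(\psi)+\int\beta\,dQ:\ g\le\psi+\beta\Big\}.$$

The cost of a ladder is unchanged when its grid is refined, so costs add and $p$ is sublinear. It is finite, because a multiple of $|x|$ is a ladder and $p(g)\ge\int g\,d\kappa^0$.

The Hahn–Banach theorem gives a linear functional $I\le p$ on $\mathcal E$ with $I(\varphi)=p(\varphi)$. Since $p(g)\le0$ for $g\le0$, the functional $I$ is positive. Applying $I\le p$ to $\pm\beta$ and to ladders gives

$$I(\beta)=\int\beta\,dQ,\qquad I(\psi)\le\mathrm{Cost}(\psi). \tag{B.1}$$

By the Riesz theorem, $I$ is given on $C_c([0,T]\times\mathbb R)$ by a measure $\kappa$. Positivity and (B.1) show that its time marginal is at most $Q$. We claim that $\kappa$ represents $I$ on all of $\mathcal E$.

Take $g\in\mathcal E$. Let $e_m(x)\in[0,1]$ be a continuous cutoff equal to one on $[-m,m]$ and zero outside $(-m-1,m+1)$. The map $t\mapsto g(t,\cdot)e_m$ is bounded and Borel with values in the separable space $C_0((-m-1,m+1))$. It is therefore an $L^1(Q)$ limit of continuous maps. The error of such an approximation is bounded by a function of $t$ alone with small $Q$-integral, and this controls it under both $I$ and $\kappa$. Thus $I(ge_m)=\int ge_m\,d\kappa$.

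For $m\ge1$,

$$(1+|x|)(1-e_m(x))\le4(|x|-m/2)^+.$$

The right side is a ladder whose cost tends to zero. Hence $I(g)=\lim_m\int ge_m\,d\kappa$. Taking $g=1+|x|$ shows that $\kappa$ has a finite first moment, and dominated convergence proves the claim.

By (B.1), $\kappa$ has time marginal $Q$ and satisfies (iii). It is admissible and $\int\varphi\,d\kappa=p(\varphi)$. This proves Theorem 3.2.

For Theorem 6.1(ii), include the term $\xi(t)x$, at cost $\int\xi y\,dQ$, in the definition of $p$. Replace $\kappa^0$ by $Q(dt)\delta_{y(t)}(dx)$. The same argument applies and also gives $\int\xi(t)x\,d\kappa=\int\xi y\,dQ$ for all bounded Borel $\xi$. The model attached to $\kappa$ then satisfies $\mathbb E[S_\tau\mid\tau]=\mathbb E[Z\mid\tau]=y(\tau)$ on $\{\tau\le T\}$. □

## C Proof of Theorem 4.1

### C.1 Upper Bound

Consider a grid model in which each default is labeled high or low when it occurs. Let $h_j$ be the probability of a high default at $t_j$. Let $\nu_j$ be the law of $S_{t_j}$ on $\{\tau\le t_j\}$, and set

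$$m_j=\mathbb E[S_\tau;\tau\le t_j,\text{ high}],$$

$$w_j(k)=\mathbb E[(k-S_{t_j})^+;\tau\le t_j,\text{ high}]+\mathbb E[(S_{t_j}-k)^+;\tau\le t_j,\text{ low}].$$

Earlier defaults contribute increasing amounts by Jensen's inequality, and new defaults contribute nonnegative amounts. Thus $w_j\ge w_{j-1}$, with $w_0=0$.

Put-call parity and optional sampling give $w_j(k)=C_{\nu_j}(k)-m_j+kH_j$. Writing $\alpha_j=\bar\mu_j-\nu_j$, we have

$$\hat u_j(k):=\bar C_j(k)-w_j(k)=C_{\alpha_j}(k)+m_j-kH_j. \tag{C.1}$$

The measure $\alpha_j$ is nonnegative and has mass $c_j-Q_j$. So $\hat u_j$ is convex, with slopes in the interval in (4.2). Moreover, $\hat u_j\le\hat u_{j-1}+\bar C_j-\bar C_{j-1}$. By induction $\hat u_j\le u_j$, and therefore $m_j\le M_j(h)$.

### C.2 Attainment

Given any $h$, use Lemma A.2 to build the model described in the theorem. At step $j$, decompose

$$\bar\mu_j-\theta_j=\zeta^-+\alpha_j+\zeta^+$$

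in increasing order of price, where $\zeta^-$ has mass $q_j-h_j$ and $\zeta^+$ has mass $h_j$. Label the defaults from $\zeta^+$ high and those from $\zeta^-$ low.

Suppose $\hat u_{j-1}=u_{j-1}$. Then

$$u_{j-1}+\bar C_j-\bar C_{j-1}=\bar C_j-C_{\nu_{j-1}}+m_{j-1}-kH_{j-1}.$$

By (S3), the largest convex minorant of this function is $v=C_{\bar\mu_j-\theta_j}+m_{j-1}-kH_{j-1}$. From (C.1),

$$v(k)-\hat u_j(k)=\int(x-k)^+d\zeta^-(x)+\int(k-x)^+d\zeta^+(x).$$

If $\alpha_j\ne0$, this difference vanishes on the convex hull of the support of $\alpha_j$. To the left of that interval, $\hat u_j$ has the smallest slope allowed in (4.2), and to the right it has the largest. Every minorant of $v$ with the allowed slopes therefore lies below $\hat u_j$.

If $\alpha_j=0$, only one slope is allowed. The same conclusion then follows from $\inf(v-\hat u_j)=0$.

Thus $\hat u_j=u_j$. In this model $m_j=M_j(h)$ for all $j$ simultaneously, and in particular $M_j$ is finite.

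For any labeling in any model,

$$\mathbb E[\varphi(\tau,S_\tau);\tau\le T]\ge\sum_j\big[a_j(m_j-m_{j-1})-b_jh_j\big]=\sum_j\big[(a_j-a_{j+1})m_j-b_jh_j\big].$$

Applied to the model just built, this shows that $\mathrm{CVA}^*$ is at least the objective in (4.3) for every $h$. Equality holds in the display if the defaults with positive exposure are the ones labeled high. Apply that labeling to an optimal model from Theorem 3.2. Since $a_j\ge a_{j+1}$ and $m_j\le M_j(h)$, we obtain the reverse inequality and a maximizer.

Finally, a convex combination of the sequences $(u_j)$ for two splits satisfies the constraints in (4.2) for the combined split. By induction, it lies below the sequence for that split. Since $M_j=\lim_{k\to\infty}\{u_j(k)+kH_j\}$, each $M_j$ is concave. □

## D Proof of Theorem 4.2

### D.1 The Minimizing Date

The function $J$ is jointly continuous on $[0,T]\times(s_0,\infty)$. Its smallest minimizer $t(x)$ is therefore lower semicontinuous, and it is positive by (c). We show that it is nondecreasing.

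Fix $x'$ with $t'=t(x')<T$. By (c), $f(t',y)<f(T,y)$ for $y$ near $x'$. Strict quasi-concavity then gives $f(t',y)<f(u,y)$ for all $u\in(t',T]$. For such $u$, and for $y$ slightly below $x'$,

$$J(u,y)-J(t',y)=J(u,x')-J(t',x')+\int_y^{x'}[f(u,z)-f(t',z)]\,dz>0.$$

So every $x'$ has a left neighborhood on which $t(\cdot)\le t(x')$. This is trivially true also when $t(x')=T$.

Given $x<x'$, the set $\{y\in[x,x']:t(y)\le t(x')\}$ is closed. By the preceding paragraph, its least element must be $x$. This proves monotonicity.

For $x<x'$, minimality gives

$$\int_x^{x'}f(t(x),y)\,dy\le G(x)-G(x')\le\int_x^{x'}f(t(x'),y)\,dy.$$

Hence $G$ is locally Lipschitz on $(s_0,\infty)$, with $-G'(x)=g(x):=f(t(x),x)$ almost everywhere. By (c), $g\le f(T,\cdot)$.

Since $G\le J(T,\cdot)$, we have $G(\infty)=0$. Also $J(0,x)=Q(T)$, and by (a) the functions $\min\{J(\cdot,x),Q(T)\}$ increase to $Q(T)$ as $x\downarrow s_0$. Dini's theorem gives $G(s_0+)=Q(T)$. Thus $G$ is the tail of the measure $\gamma$ with density $g$ on $(s_0,\infty)$.

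### D.2 Upper Bound

Let $s_0\le K<B$, and take a grid. Let $\tilde t(x)$ be $t(x)$ rounded up to the grid for $x\le B$, and let $\tilde t(x)=T$ for $x>B$. Define

$$\psi_j(y)=\int_K^\infty\mathbf 1\{x<y,\ \tilde t(x)\ge t_j\}\,dx,\qquad \beta(t)=\int_K^\infty\mathbf 1\{\tilde t(x)<t\}\,dx.$$

Because $\tilde t$ is nondecreasing, each $\psi_j$ is a call payoff. So $(\psi,\beta)$ is a hedge of $(y-K)^+$, and its total cost is

$$\int_K^BJ(\tilde t(x),x)\,dx+C_{\bar\mu_T}(B).$$

Refining the grid and then letting $B\to\infty$ gives the bound $\int_K^\infty G(x)\,dx$.

A nondecreasing exposure $\varphi(x)$ is at most $\varphi(x\vee s_0)$, and the two agree $\gamma$-almost everywhere. The latter function is a constant plus a positive mixture of calls with strikes at least $s_0$. Hence $\mathrm{CVA}^*(\varphi)\le\int\varphi\,d\gamma$.

### D.3 Attainment

Fix $t>0$. We claim that $\{x>s_0:g(x)>f(t,x)\}$ is a half-line or is empty.

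Let $x$ belong to this set. Then $t<t(x)$, since otherwise quasi-concavity and $g\le f(T,\cdot)$ would give $f(t,x)\ge g(x)$. Both $f(t(x),\cdot)$ and $f(T,\cdot)$ exceed $f(t,\cdot)$ at $x$. By the ratio condition in (b), they also do so at every $x'>x$. Since $t(x')\in[t(x),T]$, quasi-concavity gives $g(x')>f(t,x')$. This proves the claim.

If the half-line starts at $e\ge s_0$, then

$$\int_{s_0}^\infty(g(x)-f(t,x))^+dx=G(e)-\bar\mu_t((e,\infty))\le Q(T)-Q(t),$$

by the definition of $G$, or by (a) when $e=s_0$. The same bound is trivial if the set is empty. So $\rho(t,x)=\min\{g(x),f(t,x)\}$ satisfies $\int\rho(t,x)\,dx\ge Q(t)$.

By quasi-concavity and $g\le f(T,\cdot)$, the function $\rho$ is nondecreasing in $t$, and $\rho(T,\cdot)=g$. It therefore defines a measure on $[0,T]\times(s_0,\infty)$ that gives mass $\rho(t,x)\,dx$ to $[0,t]\times dx$. The time marginal of this measure has total mass $Q(T)$ and is stochastically earlier than $Q$.

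Use the quantile coupling to postpone the time coordinate until its marginal is $Q$. The resulting measure $\kappa$ has price marginal $\gamma$, and $\kappa((0,t]\times\cdot)\le\bar\mu_t$ for all $t$. Condition (ii) of Theorem 3.1 holds with $\nu_j=\kappa((0,t_j]\times\cdot)$.

The model supplied by Theorem 3.1(i) has CVA at least $\int\varphi\,d\gamma$ for every exposure $\varphi(x)$. It thus attains all the bounds of Section D.2. □

## E Proof of Proposition 5.1

Condition (a) holds because $1-e^{-0.45}<1/2$ in the normal case and $1-e^{-0.25}<\bar N(1/4)$ in the lognormal case.

Fix $x>s_0$. In the normal case, put $y=x-s_0$ and $\delta=\Delta=0$. In the lognormal case, put $y=\ln(x/s_0)$, $\delta=\sigma\sqrt t$ and $\Delta=\sigma\sqrt T$. Let

$$v=\frac y{\sigma\sqrt t},\qquad z=v+\frac\delta2,\qquad w=v-\frac\delta2.$$

In both cases $\mu_t((x,\infty))=\bar N(z)$, and $f(t,x)$ equals $n(z)/\sqrt t$ times a factor independent of $t$. Also $t\,\partial_tz=-w/2$ and $t\,\partial_tw=-z/2$.

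It follows that $t\,\partial_t\ln f=(zw-1)/2$, which is strictly decreasing in $t$. For $s<t$, the logarithm of $f(t,x)/f(s,x)$ is a constant plus $y^2(1/s-1/t)/(2\sigma^2)$. This proves (b).

For (c), note that

$$\partial_tJ=\frac{w\,n(z)}{2t}-\lambda e^{-\lambda t}.$$

This tends to $-\lambda$ as $t\downarrow0$, so zero is not a minimizer. At an interior minimizer, the first- and second-order conditions give $w>0$ and

$$w\,n(z)=2\lambda t\,e^{-\lambda t},\qquad (w+\delta)(w-1/w)\ge2-2\lambda t. \tag{E.1}$$

Since $w\,n(z)\le w\,n(w)\le n(1)<0.242$ and $\lambda t<1$, the first relation forces $\lambda t<0.14$. The second then gives $w^2>2.72$ in the normal case and $w>3/2$ in the lognormal case.

Put $r=t/T$. We have

$$2\ln\frac{f(T,x)}{f(t,x)}=(1-r)\Big(v^2-\frac{\Delta^2}4\Big)-\ln\frac1r,\qquad \ln\frac1r\le(1-r)\Big(1+\ln\frac1r\Big).$$

It therefore suffices to show that $v^2-\Delta^2/4>1+\ln(1/r)$.

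The first relation in (E.1) gives $\ln(1/r)\le z^2/2+\ln(\sqrt{8\pi}\,\lambda T/w)$. Moreover, $v^2-z^2/2=w^2/2-\delta^2/4$ and $\delta\le\Delta$. So it is enough that

$$\sqrt{8\pi}\,\lambda T<w\exp\Big(\frac{w^2}2-1-\frac{\Delta^2}2\Big).$$

In the normal case, the left side is below $2.26$ and the right side exceeds $2.36$. In the lognormal case, the left side is below $1.26$ and the right side exceeds $1.5$. This proves (c). □
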